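\documentclass{article}
\usepackage{times,geometry,booktabs,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Micro-batch Clipping Has No Error Floor:\\Tight Rates via Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Micro-batch clipping rescales the gradients of small groups of examples to a common length before averaging them.
Wang (2024) analyzed it under symmetric gradient noise and orthogonal ``dragger'' gradients, and bounded the gradient norm by a constant bias plus $\mathcal{O}(T^{-1/2})$.
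We remove the bias.
With the same update and learning rate, and under weaker assumptions, the gradient norm decreases at the dimension-free rate $\mathcal{O}(T^{-1/4})$.
There are exactly two exceptions, and both have a true error floor: micro-batches of size one, and micro-batches of odd size when there are no draggers.
The noise needs no density, unimodality or finite variance, and for even sizes the draggers may be arbitrarily large.
The reason is that a sum of an even number of i.i.d.\ symmetric vectors has a nonnegative characteristic function.
For even sizes we also prove matching upper and lower bounds on the iteration complexity of the method.
They show that large draggers create a sweet-spot micro-batch size even though no bias is present.
\end{abstract}

\section{Introduction}

\emph{Micro-batch clipping}~\cite{mcmahan} splits a mini-batch of $B$ examples into groups of size $b$, clips the mean gradient of each group, and averages the results.
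It was designed for private training, but it also improves non-private speech, vision and language models~\cite{percore,wang,nobile}.
To explain this, Wang~\cite{wang} proposed a model in which a fraction $\epsilon$ of the examples are \emph{draggers}.
Their gradients are orthogonal to the useful ones, with norm between $c$ and $C$ times that of the true gradient.
The other examples carry symmetric noise of variance at most $\sigma^2$.
The main theorem of~\cite{wang} bounds the gradient norm after $T$ steps by a decaying term plus a constant bias, and the observed sweet spot in $b$ is attributed to this bias.

In this work, we show that the method has no such error floor for any $b\ge2$ covered by that theorem.
Table~\ref{tab:rates} summarizes the rates.
Theorem~\ref{thm:main} gives a bound that tends to zero at fixed batch sizes, and Proposition~\ref{prop:floor} shows that the cases it leaves out do have a floor.

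We then ask how many iterations the method needs to reach a gradient of norm at most $\alpha$, on an $L$-smooth loss with initial gap $\Delta$.
For even $b$ and $\epsilon\le1/2$, Theorem~\ref{thm:tight} shows that the answer, with the best constant learning rate, is of order
\begin{equation}\label{eq:tight}
\frac{L\Delta}{\alpha^2}\Bigl[\chi+\Bigl(\frac bB+\beta^2\Bigr)\chi^2\Bigr],
\qquad \chi=\frac{1+\sigma/(\alpha\sqrt b)}{1-\beta}.
\end{equation}
Here $\beta=\epsilon^b$ when $C$ is a fixed constant, and $\beta=1-(1-\epsilon)^b$ when the draggers are unbounded.
In the second case \eqref{eq:tight} can be much smaller at an intermediate $b$ than at either extreme.
Since \eqref{eq:tight} is also a lower bound, this sweet spot is a property of the method and not of the analysis.

\begin{table}[t]
\caption{Bounds on $\min_t\E\|g_t\|$ for $\eta=1/(L\sqrt T)$, where $X=(L\Delta+\frac12)/\sqrt T$. The second row is specialized to $\frac1{b+1}\le\epsilon\le\frac b{b+1}$; the theorem covers all $0<\epsilon<1$.}
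\label{tab:rates}
\centering\small
\begin{tabular}{l|l|l}
\toprule
 & Condition & Convergence rate\\
\midrule
Thm 4.2 of~\cite{wang} & $\epsilon\ge\frac1{b+1}$, $C<\infty$ & $\frac{\sigma}{(\sqrt b\epsilon-\sqrt{\epsilon(1-\epsilon)})(1+c)}+\frac{\sqrt{b\epsilon}}{\sqrt{b\epsilon}-\sqrt{1-\epsilon}}\cdot\frac{2(1+2\epsilon C)}{1-\epsilon}X$\\[6pt]
Thm~\ref{thm:main}, regime (a) & $b\ge2$, $C<\infty$ & $\sqrt{\frac{12\sigma X}{(1-\epsilon)\sqrt b}}+\frac{3(1+12\epsilon C)}{1-\epsilon}X$\\[6pt]
Thm~\ref{thm:main}, regime (b) & $b$ even, $C\le\infty$ & $\sqrt{\frac{4\sigma X}{(1-\epsilon)^b\sqrt b}}+\frac{X}{(1-\epsilon)^b}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

\subsection{Clipping Bias}

Under general noise, clipping at a fixed threshold has an unavoidable bias~\cite{koloskova}.
Convergence of clipped or normalized methods can be restored by momentum~\cite{cutkosky}, by batches that grow as the target accuracy shrinks~\cite{hubler,nobile}, or by assuming that the noise vanishes with the gradient~\cite{lobanov}.

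Apart from~\cite{wang}, the closest works are those on symmetric noise.
Chen \emph{et al.}~\cite{chen} pair each noise vector with its negative, as we do.
Their descent bound is proportional to the probability that the noise is smaller than a quarter of the threshold, which can be zero, and they give a symmetric example on which clipping stalls.
Bu \emph{et al.}~\cite{bu} obtain the rate $T^{-1/4}$ by adding a stability constant to the normalizer. Without it, their bound stays above $\sigma$.
Other analyses assume that the noise is unimodal~\cite{bernstein} or has a density that is positive near the origin~\cite{armacki}.
We show that averaging two examples before normalizing makes all these additions unnecessary.

\subsection{Positive Definiteness \& Small-ball Inequalities}

Our main tool is Schoenberg's representation of the Euclidean norm~\cite{schoenberg}.
We use it for the triangle inequality satisfied by the square root of the energy distance~\cite{szekely}, applied to a distribution and its translates.
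In one dimension, the resulting estimate is a relative of the 123 theorem of Alon and Yuster~\cite{alon} and of doubling inequalities for positive definite functions~\cite{gorbachev}.
Averaging pairs before taking signs goes back to Hodges and Lehmann~\cite{hodges}.
Small-ball probabilities can decay exponentially with the dimension, so we work with the norm itself, which gives dimension-free bounds.
Our lower bounds concern a specific algorithm, in the spirit of Drori and Shamir~\cite{drori}, who also use noise in orthogonal directions.

\section{Methodology: Normalized Micro-batch Clipping}

Let $b$ divide $B$ and put $n=B/b$.
In iteration $t$ we draw $n$ fresh micro-batches and compute their mean gradients $\hat g_{t,1},\dots,\hat g_{t,n}$ at $w_t$.
With $u(x)=x/\|x\|$ and $u(0)=0$, the update is
\begin{equation}\label{eq:update}
w_{t+1}=w_t-\eta\,\bar u_t,\qquad \bar u_t=\frac1n\sum_{j=1}^n u(\hat g_{t,j}).
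\end{equation}
This is the update analyzed in the main theorem of~\cite{wang}.
Section~\ref{sec:variants} treats two variants: clipping at a fixed threshold, and the adaptive rule of~\cite{percore,wang}, which multiplies $\bar u_t$ by $\min_j\|\hat g_{t,j}\|$.

\section{Convergence Analysis}

\subsection{Assumptions}

Let $\loss:\R^d\to\R$ be differentiable, and write $g=\nabla\loss(w)$ and $g_t=\nabla\loss(w_t)$.
The distributions and the subspace below may depend on $w$.

\begin{assumption}[Initial gap]\label{a:gap}
$\loss(w_0)-\inf\loss\le\Delta$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$\loss(w')\le\loss(w)+\ip{g}{w'-w}+\frac L2\|w'-w\|^2$ for all $w,w'$.
\end{assumption}

\begin{assumption}[Gradient distribution]\label{a:noise}
Given the past, the per-example gradients at the current point $w$ are i.i.d.
With probability $q=1-\epsilon>0$ an example is benign.
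Its gradient is then $g+\xi$, where $\xi$ and $-\xi$ have the same law, and $b$ independent copies satisfy $\E\|\frac1b(\xi_1+\dots+\xi_b)\|\le s$.
\end{assumption}

\begin{assumption}[Dragger]\label{a:drag}
Otherwise the gradient is a possibly random vector $\mu$, orthogonal to a subspace $V$ that contains $g$ and the support of $\xi$.
It satisfies $\|\mu\|\le C\|g\|$, where $C=\infty$ means no restriction.
\end{assumption}

The assumptions of~\cite{wang} imply these with $s=\sigma/\sqrt b$.
We do not need the lower bound $\|\mu\|\ge c\|g\|$ or a finite variance, since $s=\sup_w\E\|\xi\|$ is also a valid choice.

Parity enters through the number
\[
p=\min\Bigl\{\frac12,\ \frac{1-(2\epsilon-1)^{b-1}}2\Bigr\},
\]
with $0^0=1$. It vanishes exactly when $b=1$, or when $b$ is odd and $\epsilon=0$.
We consider two overlapping regimes, with the following constants.
\begin{center}
\begin{tabular}{l|c|c|c|c}
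\toprule
Regime & $A$ & $H$ & $\kappa$ & $\beta$\\
\midrule
(a) $p>0$ and $C<\infty$ & $\frac{1+4\epsilon C/p}{pq}$ & $\frac4{pq}$ & $\frac{60(1+8C)}{pq}$ & $\epsilon^b$\\[4pt]
(b) $b$ even and $C\le\infty$ & $q^{-b}$ & $4q^{-b}$ & $1$ & $1-q^b$\\
\bottomrule
\end{tabular}
\end{center}
In either regime, let $h(\gamma)=\gamma^2/(A\gamma+Hs)$ with $h(0)=0$. This function is convex and increasing on $[0,\infty)$.

\subsection{Convergence Rate without a Bias Term}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:gap}--\ref{a:drag}, in regime (a) or (b), the update \eqref{eq:update} with any $\eta>0$ satisfies
\[
\min_{t<T}\E\|g_t\|\le\frac1T\sum_{t<T}\E\|g_t\|\le AX+\sqrt{HsX},
\qquad X=\frac\Delta{\eta T}+\frac{L\eta}2 .
\]
For $\eta=1/(L\sqrt T)$ we have $X=(L\Delta+\frac12)/\sqrt T$, so the bound is $\mathcal O(T^{-1/4})$.
\end{theorem}

\begin{proof}
Fix $w$, let $\gamma=\|g\|$, and let $\hat g$ be one micro-batch gradient. The main step is to show that
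\begin{equation}\label{eq:drift}
D:=\ip g{\E u(\hat g)}\ge h(\gamma).
\end{equation}
We may assume $\gamma>0$. Let $K\sim\mathrm{Bin}(b,q)$ count the benign examples, and write
\[
\hat g=v+Z,\qquad v=\tfrac Kb g,\qquad Z=S+M,
\]
where $bS\in V$ is the sum of the $K$ noise vectors and $bM\in V^\perp$ is the sum of the draggers.
The centered vector $\hat g-\E\hat g$ need not be symmetric, so we condition on $(K,M)$.
Then $S$ is symmetric, and $\E[\|S\|\mid K,M]\le s$ by Jensen's inequality, because the noise vectors have mean zero.

Let $\Pi$ be the orthogonal projection onto $V$.
Changing the sign of $M$ preserves norms, so $\Pi u(v-S+M)=-\Pi u(Z-v)$. Averaging over $\pm S$ gives
\begin{equation}\label{eq:pair}
\Pi\,\E[u(\hat g)\mid K,M]=\tfrac12\Pi\,\E[u(Z+v)-u(Z-v)\mid K,M].
\end{equation}
Define
\[
\psi(z,v)=\tfrac12\ip v{u(z+v)-u(z-v)},\qquad
\delta(z,v)=\tfrac12\bigl(\|z+v\|+\|z-v\|\bigr)-\|z\|.
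\]
Since $u$ is a subgradient of the norm, $\psi\ge\delta\ge0$. Therefore
\begin{equation}\label{eq:D}
D=\E\bigl[\tfrac bK\psi(Z,v);\,K\ge1\bigr]\ge\E\bigl[\tfrac bK\delta(Z,v);\,K\ge2\text{ even}\bigr].
\end{equation}
The characteristic function $\phi$ of $\xi/b$ is real. Given $K$, that of $S$ is $\phi^K$, which is nonnegative when $K$ is even.
The next lemma, proved in Appendix~\ref{app:key}, turns this into descent.

\begin{lemma}\label{lem:key}
Let $S$ be an integrable random vector in $V$ with a nonnegative characteristic function.
Fix $M\in V^\perp$ and $v\in V\setminus\{0\}$, and let $Z=S+M$.
For every event $\mathcal A$ of positive probability,
\[
\E\,\delta(Z,v)\ge\frac{\prob(\mathcal A)\,\|v\|^2}{\|v\|+4\,\E[\|Z\|\mid\mathcal A]}.
\]
\end{lemma}

Apply the lemma given $(K,M)$, with $\mathcal A$ the whole space. Since $\|v\|=K\gamma/b\le\gamma$,
\begin{equation}\label{eq:W}
D\ge\E\,\frac{W\gamma^2}{\gamma+4s+4\|M\|},\qquad W:=\frac Kb\one\{K\text{ even}\}.
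\end{equation}
In regime (b), keep only the event $K=b$. It has probability $q^b$ and forces $M=0$, which gives \eqref{eq:drift}.

In regime (a), let $K'\sim\mathrm{Bin}(b-1,q)$. For every function $f$,
\begin{equation}\label{eq:size}
\E[Wf(K)]=q\,\E[f(K'+1);\,K'\text{ odd}].
\end{equation}
We have $\prob(K'\text{ odd})=\frac12(1-(2\epsilon-1)^{b-1})\ge p$, and hence $\E[(b-1-K')/b\mid K'\text{ odd}]\le\epsilon/p$.
Insert $\|M\|\le C\gamma(b-K)/b$ in \eqref{eq:W}, and apply \eqref{eq:size} and Jensen's inequality. This gives
\[
D\ge\frac{pq\,\gamma^2}{\gamma+4s+4C\gamma\epsilon/p}=h(\gamma),
\]
so \eqref{eq:drift} holds in both regimes.

Smoothness and $\|\bar u_t\|\le1$ now give
$\E[\loss(w_{t+1})-\loss(w_t)]\le-\eta\,\E h(\|g_t\|)+L\eta^2/2$.
Summing over $t<T$ and using the convexity of $h$, we find $h(\bar\gamma)\le X$ for $\bar\gamma=\frac1T\sum_{t<T}\E\|g_t\|$.
Thus $\bar\gamma^2\le AX\bar\gamma+HsX$, which implies the claim.
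\end{proof}

For every $b\ge2$ and $0<\epsilon<1$, the bound in regime (a) tends to zero, whereas that of~\cite{wang} does not when $\sigma>0$.
If $\frac1{b+1}\le\epsilon\le\frac b{b+1}$, we also lose at most an absolute constant at any finite $T$.
In this range $|2\epsilon-1|^{b-1}\le(1+\frac2{b-1})^{-(b-1)}\le\frac13$, so $p\ge\frac13$, which gives the second row of Table~\ref{tab:rates}.
Write the first row as $U_0+U_T$, where $U_0$ is the bias.
Since $\epsilon(1+c)\le1+2\epsilon C$, the second row is at most $\sqrt{6U_0U_T}+9U_T$.

The condition $p>0$ cannot be dropped. The following argument extends Example~2 of~\cite{chen}, which has $b=1$.

\begin{proposition}\label{prop:floor}
Let $p=0$, $C<\infty$ and $0<\alpha<\sigma/b$.
There is a convex problem satisfying Assumptions~\ref{a:gap}--\ref{a:drag}, with $\E\|\xi\|^2=\sigma^2$ and some finite $\Delta$, on which \eqref{eq:update} with $\eta=1/(L\sqrt T)$ has $\min_{t\le T}\E\|g_t\|\ge\alpha$ for every $T$.
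\end{proposition}

\begin{proof}
Choose $\alpha'\in(\alpha,\sigma/b)$. Let $\loss(x,y)=f(x)$, where $f'(x)$ is $Lx$ truncated to $[-\alpha',\alpha']$.
Take $\xi=(\pm\sigma,0)$ and $\mu=(0,C\|g\|)$.
Since $p=0$, either $K=0$, or $K=b$ is odd and $\|S\|\ge\sigma/b>\|g\|$.
The first coordinate of $u(\hat g)$ is therefore zero or a uniform sign.
So $x_t$ is a martingale with variance at most $T\eta^2=L^{-2}$.
If $x_0$ is large enough, Chebyshev's inequality gives $\prob(x_t\ge\alpha'/L)\ge1-(Lx_0-\alpha')^{-2}\ge\alpha/\alpha'$.
On this event $\|g_t\|=\alpha'$.
\end{proof}

\subsection{Tight Iteration Complexity}

Like the theorem of~\cite{wang}, Theorem~\ref{thm:main} shows no benefit from averaging many micro-batches.
To capture that benefit, we study the first time $\tau=\min\{t\ge0:\|g_t\|\le\alpha\}$ at which a target $\alpha>0$ is reached.

\begin{theorem}\label{thm:hit}
In the setting of Theorem~\ref{thm:main}, let $\nu=b/B+2\beta^2$ and $\eta=\frac1{2L}\min\{\alpha/\kappa,\,h(\alpha)/\nu\}$. Then
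\[
\E\tau\le\frac{4L\Delta}{h(\alpha)}\max\Bigl\{\frac\kappa\alpha,\ \frac\nu{h(\alpha)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
We need to control the length of the mean update by the descent that it produces. Appendix~\ref{app:mean} proves the following.

\begin{lemma}\label{lem:mean}
In either regime, if $\gamma>0$ then $\|\E u(\hat g)\|^2\le\kappa D/\gamma+2\beta^2$.
\end{lemma}

The micro-batches are independent, so $\E\|\bar u\|^2\le\|\E u(\hat g)\|^2+1/n\le\kappa D/\gamma+\nu$.
When $\gamma=\|g_t\|>\alpha$, smoothness, the choice of $\eta$ and \eqref{eq:drift} give
\[
\E[\loss(w_{t+1})-\loss(w_t)\mid w_t]\le-\eta D+\frac{L\eta^2}2\Bigl(\frac{\kappa D}\alpha+\nu\Bigr)\le-\frac34\eta D+\frac14\eta h(\alpha)\le-\frac12\eta h(\alpha).
\]
Summing up to time $\min\{\tau,T\}$ and letting $T\to\infty$ yields $\E\tau\le2\Delta/(\eta h(\alpha))$.
\end{proof}

We next show that no constant learning rate does better.
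Consider the class of all problems, in all dimensions, that satisfy Assumptions~\ref{a:gap}--\ref{a:drag} with given $L,\Delta,C$, with $\E\|\xi\|^2\le\sigma^2$, and with dragger probability \emph{at most} $\epsilon$.
Let $N$ be the least $T$ for which some $\eta>0$ ensures $\prob(\tau\le T)\ge\frac12$ on the whole class.

\begin{theorem}\label{thm:tight}
Let $b$ be even, $0\le\epsilon\le\frac12$, $0<C\le\infty$ and $\alpha^2\le L\Delta/100$.
Put $\beta=\epsilon^b$ if $C<\infty$, and $\beta=1-(1-\epsilon)^b$ if $C=\infty$. Then
\[
N\asymp\frac{L\Delta}{\alpha^2}\Bigl[\chi+\Bigl(\frac bB+\beta^2\Bigr)\chi^2\Bigr],
\qquad \chi=\frac{1+\sigma/(\alpha\sqrt b)}{1-\beta}.
\]
The implied constants are absolute, except that the upper one depends on $C$ when $C<\infty$.
\end{theorem}

\begin{proof}
Let $s=\sigma/\sqrt b$. For the upper bound, use regime (a) if $C<\infty$ and regime (b) otherwise.
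Here $p=\frac12$, and $A,H,\kappa,\beta$ are nondecreasing in $\epsilon$, so \eqref{eq:drift} and Lemma~\ref{lem:mean} hold on the whole class with the same constants.
Also $h(\alpha)\gtrsim\alpha/\chi$ and $\kappa\lesssim1$. Theorem~\ref{thm:hit} and Markov's inequality give the bound.

For the lower bound, suppose that $(\eta,T)$ succeeds on the whole class. We test it on four problems, all with $L$-Lipschitz gradients.

\emph{Step 1: overshooting.}
Suppose $L\eta\ge13\alpha$. Choose $\theta\in[13\alpha/L,26\alpha/L]$ such that $\eta/\theta$ is an integer.
Take $\loss(x)=\frac{\alpha\theta}\pi\sin(2\pi x/\theta)$ and $x_0=0$, without noise or draggers.
This problem is in the class, since $4\pi\alpha/\theta\le L$ and $\alpha\theta/\pi\le\Delta$.
The iterates $x_t=-t\eta$ all have gradient $2\alpha$, a contradiction. So, with $\ell=L/13$,
\begin{equation}\label{eq:s1}
\ell\eta<\alpha.
\end{equation}

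\emph{Step 2: noise.} We claim that
\begin{equation}\label{eq:s2}
\ell\eta\le\frac{20n\alpha^2}{\alpha+s}=\frac{20n\alpha}{(1-\beta)\chi}.
\end{equation}
Suppose not. Take $\loss(w)=\frac\ell2\|w\|^2$ on $\R^{m+1}$ with $\|g_0\|=2\alpha$. Its initial gap is $26\alpha^2/L\le\Delta$.
Use no draggers, and let $\xi$ be uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_m\}$, where the $e_i=e_i(w)$ are orthonormal and orthogonal to $w$.
If $m>2TB^2$, then with probability above $\frac12$ no index repeats within any of the first $T$ mini-batches.
On this event, the noise vectors of the $n$ micro-batches in a step have norm $s$ and are orthogonal to each other and to $g_t$.
With $\gamma=\|g_t\|$, it follows that $\ip{g_t}{\bar u_t}=\gamma^2/\sqrt{\gamma^2+s^2}$ and $\|\bar u_t\|^2\ge1/n$. Hence
\[
\|g_{t+1}\|^2\ge\gamma^2+\ell\eta\Bigl(\frac{\ell\eta}n-\frac{2\gamma^2}{\sqrt{\gamma^2+s^2}}\Bigr).
\]
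If $\gamma\le3\alpha$, the last fraction is at most $18\alpha^2/\sqrt{9\alpha^2+s^2}\le20\alpha^2/(\alpha+s)$, so $\|g_{t+1}\|\ge\gamma$.
If $\gamma>3\alpha$, then $\|g_{t+1}\|\ge\gamma-\ell\eta>2\alpha$.
Thus $\|g_t\|\ge2\alpha$ for all $t\le T$ on this event, a contradiction.

\emph{Step 3: slow descent.}
For $\lambda\in\{0,\ell\}$, define on $\R\times\R\times\R^3$
\[
\loss(x,y,z)=2\alpha x+\tfrac L2\min\{x,0\}^2+\tfrac\lambda2y^2,\qquad w_0=\bigl(\tfrac\Delta{4\alpha},0,0\bigr).
\]
The initial gap is $\Delta/2+2\alpha^2/L\le\Delta$.
Let $\xi$ be $\mathcal N(0,\sigma^2I_3/3)$ in the $z$ coordinates, and let the dragger probability be $\epsilon$.
For $x\ge0$ we have $g=(2\alpha,\lambda y,0)$, and we set
\[
\mu=C'\operatorname{sgn}(y)\,(-\lambda y,2\alpha,0),\qquad\operatorname{sgn}(0)=1.
\]
Here $C'=C$ if $C<\infty$, and otherwise $C'$ is a sufficiently large number. For $x<0$, use any admissible dragger.
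Let $\tau_0$ be the first time that $x_t<0$. Then $\tau\ge\tau_0$.

Before $\tau_0$, the $y$ coordinate of every micro-batch gradient is zero or has the sign $\operatorname{sgn}(y_t)$.
So $|y_t|\le\eta$ for $t\le\tau_0$ by induction, and \eqref{eq:s1} gives $2\alpha\le\gamma\le\sqrt5\alpha$ for $t<\tau_0$.
Moreover $\ip g{u(\hat g)}=K\gamma^2/(b\|\hat g\|)\ge0$.
A standard Gaussian vector $G$ in $\R^3$ has $\E\|G\|^{-1}=\sqrt{2/\pi}$.
Since $\|\hat g\|\ge\max\{K\gamma/b,\|S\|\}$, this gives
\[
\E[\ip g{u(\hat g)}\mid K]\le\min\Bigl\{\gamma,\frac{1.4\gamma^2}s\Bigr\}\le\frac{2.4\gamma^2}{\gamma+s}\le\frac{12\alpha^2}{\alpha+s}.
\]
Call a micro-batch \emph{captured} if $K=0$ in the case $C<\infty$, and if $K<b$ in the case $C=\infty$. This event has probability $\beta$.
In the first case a captured micro-batch has $u(\hat g)=\mu/\|\mu\|$.
In the second case $u(\hat g)\to\mu/\|\mu\|$ in mean as $C'\to\infty$, uniformly over $x\ge0$ and $|y|\le\eta$.
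The vector $\mu/\|\mu\|$ is orthogonal to $g$, and its $y$ coordinate has absolute value at least $2/\sqrt5$.
Writing $\bar u_t^y$ for the $y$ coordinate of $\bar u_t$, we conclude that for $t<\tau_0$,
\begin{equation}\label{eq:valley}
\E[\ip{g_t}{\bar u_t}\mid w_t]\le13\alpha/\chi,\qquad \E[|\bar u^y_t|\mid w_t]\ge\beta/2.
\end{equation}

Now take $\lambda=0$. The event $\tau_0\le T$ requires the nonnegative terms $\eta\ip{g_t}{\bar u_t}=2\alpha(x_t-x_{t+1})$, for $t<\min\{\tau_0,T\}$, to add up to at least $\Delta/2$.
This event has probability at least $\frac12$, so Markov's inequality and \eqref{eq:valley} give
\begin{equation}\label{eq:s3}
T\ge\frac{\Delta\chi}{52\,\eta\alpha}.
\end{equation}

\emph{Step 4: draggers.} We claim that
\begin{equation}\label{eq:s4}
\ell\eta\beta^2\le416\alpha/\chi.
\end{equation}
Suppose not. Take $\lambda=\ell$ in Step 3, and let $\Lambda_t=(2\alpha x_t+\frac\ell2y_t^2)/(3\eta\alpha)$. For $t<\tau_0$,
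\[
\Lambda_t-\Lambda_{t+1}=P_t-Q_t,\qquad P_t=\frac{\ip{g_t}{\bar u_t}}{3\alpha}\in[0,1],\qquad Q_t=\frac{\ell\eta(\bar u_t^y)^2}{6\alpha}\in[0,1].
\]
By \eqref{eq:valley}, $\E[Q_t\mid w_t]\ge\ell\eta\beta^2/(24\alpha)\ge52/(3\chi)\ge4\,\E[P_t\mid w_t]$.
For $P,Q\in[0,1]$ we have $e^{P-Q}\le(1+2P)(1-Q/2)\le1+2P-Q/2$.
Hence $e^{-\Lambda_t}$, stopped at $\tau_0$, is a supermartingale.
By \eqref{eq:s1}, $\Lambda_{\tau_0}\le\frac16$ and $\Lambda_0=\Delta/(6\eta\alpha)\ge L\Delta/(78\alpha^2)>\frac76$.
Therefore $\prob(\tau_0<\infty)\le e^{-1}<\frac12$, a contradiction.

Finally, \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s4} give
\[
\frac1\eta\gtrsim\frac L\alpha\Bigl[1+\Bigl(\frac{1-\beta}n+\beta^2\Bigr)\chi\Bigr].
\]
Considering $\beta\le\frac12$ and $\beta>\frac12$ separately shows that $\frac{1-\beta}n+\beta^2\ge\frac15(\frac1n+\beta^2)$. Substitution in \eqref{eq:s3} completes the proof.
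\end{proof}

A bound $\min_{t\le T}\E\|g_t\|\le\alpha/2$ implies $\prob(\tau\le T)\ge\frac12$.
So for $\sigma>0$ the exponent $1/4$ in Theorem~\ref{thm:main} cannot be improved on this class, and the bias cannot be removed while keeping the rate $T^{-1/2}$.
For fixed $C<\infty$, the leading term of $N$ as $\alpha\to0$ has order $L\Delta\sigma^2\alpha^{-4}(1/B+\epsilon^{2b}/b)$.
Once $b\ge\frac12\log_2B$, this matches the leading term for mini-batch SGD on dragger-free data~\cite{ghadimi}.

\subsection{Where Is the Sweet Spot?}

\begin{corollary}\label{cor:sweet}
In Theorem~\ref{thm:tight}, let $C=\infty$, $\epsilon>0$ and $\Gamma=\sigma/\alpha$. Then, with absolute constants,
\[
\frac{\alpha^2N}{L\Delta}\asymp
\begin{cases}
1+\Gamma^2/B+\Gamma/\sqrt b+\epsilon^2\Gamma^2b, & b\le1/\epsilon,\\[2pt]
(1-\epsilon)^{-2b}\,(1+\Gamma^2/b), & b\ge1/\epsilon.
\end{cases}
\]
\end{corollary}

\begin{proof}
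If $b\le1/\epsilon$, then $\beta\asymp\epsilon b$ and $1-\beta\ge\frac14$, so $\chi\asymp1+\Gamma/\sqrt b$. Expanding \eqref{eq:tight} gives the first line.
If $b\ge1/\epsilon$, then $\beta\ge1-1/e$. Since $\chi\ge1$, the bracket in \eqref{eq:tight} has order $\chi^2$.
\end{proof}

Small micro-batches pay $\Gamma/\sqrt b$ because noise dilutes their direction.
Large ones pay $\epsilon^2\Gamma^2b$ because a single dragger can take them over.
The two costs balance at $b\asymp(\epsilon^2\Gamma)^{-2/3}$, which lies between $1$ and $1/\epsilon$ when $\epsilon^{-1/2}\le\Gamma\le\epsilon^{-2}$.
The gain over both extremes can be arbitrarily large.
For example, let $m$ be even, $\epsilon=1/m$, $\Gamma=\sqrt m$ and $B=m^2$.
Then $\alpha^2N/(L\Delta)$ has order $\sqrt m$ at $b=2$, order $1$ at $b=m$, and order at least $e^{2m}$ at $b=B$.

\subsection{Convergence Rate with Other Clipping Bounds}\label{sec:variants}

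The floor is also absent for the two variants used in practice. The proofs are in Appendices~\ref{app:fixed} and~\ref{app:adaptive}.

\begin{proposition}[Fixed threshold]\label{prop:fixed}
For any $R>0$, replace $u$ in \eqref{eq:update} by $u_R(x)=x/\max\{\|x\|,R\}$.
Then Theorem~\ref{thm:main} holds with $108X$ in place of $X$ and $s+R$ in place of $s$.
\end{proposition}

Unlike the bound of~\cite{chen}, this one does not deteriorate when $R$ is far below the noise level.

\begin{proposition}[Adaptive threshold]\label{prop:adaptive}
Let Assumptions~\ref{a:gap}--\ref{a:drag} hold with $C<\infty$, $\E\|\xi\|^2\le\sigma^2$ and any $b\ge1$.
Replace $\bar u_t$ in \eqref{eq:update} by $\min_j\|\hat g_{t,j}\|\cdot\bar u_t$, and put $\theta=2^{1-n}(1-\epsilon^b)^n/B$.
If $\eta\le\theta/(L(1+C^2))$, then
\[
\frac1T\sum_{t<T}\E\|g_t\|^2\le\frac1\theta\Bigl(\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}b\Bigr).
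\]
\end{proposition}

\section{Conclusion \& Discussion}

In the dragger model of~\cite{wang}, normalized micro-batch clipping is free of an error floor exactly when a micro-batch can contain a positive even number of benign examples.
For even $b$ we determined its iteration complexity up to constants.
With large draggers, the sweet spot comes from a trade-off in speed between noise and contaminated micro-batches.

\paragraph{Limitations.}
We keep the symmetry and orthogonality assumptions of~\cite{wang}, and we report no experiments.
Theorem~\ref{thm:tight} concerns the hitting time of \eqref{eq:update} with a constant learning rate. It is not a lower bound for all algorithms, and it does not determine the dependence on a finite $C$.
For the adaptive threshold, our constant is exponential in $n$, so Proposition~\ref{prop:adaptive} excludes a floor but does not give a practical rate.

\paragraph{Future Work.}
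It would be useful to have a tight bound for the adaptive threshold, and one that interpolates between bounded and unbounded draggers.

\appendix

\section{Proof for Lemma~\ref{lem:key}}\label{app:key}

\begin{proof}
We use the identities
\[
\sqrt a=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ta})\,t^{-3/2}\,dt,\qquad
e^{-t\|x\|^2}=\E_{\omega\sim\mathcal N(0,2tI)}\cos\ip\omega x .
\]
Since $\|x+M\|^2=\|x\|^2+\|M\|^2$ for $x\in V$, they give
\[
\delta(Z,v)=\frac1{2\sqrt\pi}\int_0^\infty e^{-t\|M\|^2}\,\E_\omega\bigl[\cos\ip\omega S\,(1-\cos\ip\omega v)\bigr]\,t^{-3/2}\,dt.
\]
With absolute values inside, the right side is at most $\|v\|$.
So by Fubini's theorem, $F(v):=\E\,\delta(Z,v)$ is given by the same formula with $\cos\ip\omega S$ replaced by its mean, which is nonnegative by hypothesis.
For integers $m\ge1$ we have $|\sin mx|\le m|\sin x|$, and hence $1-\cos mx\le m^2(1-\cos x)$. It follows that
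\[
F(mv)\le m^2F(v).
\]
On the other hand, the triangle inequality gives $\delta(z,mv)\ge\max\{0,\,m\|v\|-\|z\|\}$.
With $x=\E[\|Z\|\mid\mathcal A]/\|v\|$, we obtain
\[
F(v)\ge\prob(\mathcal A)\,\|v\|\,\frac{m-x}{m^2}.
\]
Take $m=\lfloor2x\rfloor+1$. Then $(m-x)(1+4x)-m^2=(m-2x)(2x+1-m)+x\ge0$.
Thus $(m-x)/m^2\ge1/(1+4x)$, which is the claim.
\end{proof}

\section{Proof for Lemma~\ref{lem:mean}}\label{app:mean}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:main}, and begin with the component in $V$. For all vectors $x,y$,
\[
\ip{x-y}{u(x)-u(y)}\ge\tfrac12(\|x\|+\|y\|)\,\|u(x)-u(y)\|^2,
\]
with equality when both are nonzero.
Taking $x=z+v$ and $y=z-v$ gives $\psi(z,v)\ge\|v\|\,\|\frac12(u(z+v)-u(z-v))\|^2$.
By \eqref{eq:pair}, \eqref{eq:D} and Jensen's inequality,
\begin{equation}\label{eq:inV}
\|\Pi\,\E u(\hat g)\|^2\le\E\bigl[\psi(Z,v)/\|v\|;\,K\ge1\bigr]=D/\gamma.
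\end{equation}
The component of $u(\hat g)$ in $V^\perp$ has norm $Y\le1$, and $Y=0$ when $K=b$. So $\E Y\le1-q^b$, which settles regime (b).

In regime (a) we have $b\ge2$, and we may assume $C>0$. We bound $\E Y$ in three steps.

First, apply Lemma~\ref{lem:key} in \eqref{eq:D} with $\mathcal A=\{\|S\|\le r\}$. Since $\|M\|\le C\gamma$,
\[
\E[W;\,\|S\|\le r]\le J(r):=\frac D{\gamma^2}\bigl((1+4C)\gamma+4r\bigr)\qquad\text{for all }r>0.
\]
Let $\zeta$ be an independent exponential variable with mean one. Replace $r$ by $r\sqrt\zeta$ and average. As $\E\sqrt\zeta\le1$, this gives
\begin{equation}\label{eq:gauss}
\E\bigl[We^{-\|S\|^2/r^2}\bigr]\le J(r).
\end{equation}

Second, we pass from even $K$ to all $K\ge1$. We claim that
\begin{equation}\label{eq:binom}
\bigl(\E[a^K;\,K\ge1]\bigr)^2\le\frac1{pq}\,\E[Wa^K]\qquad\text{for }0\le a\le1.
\end{equation}
The case $a=0$ is trivial. Otherwise put $y=\epsilon+qa\in(0,1]$ and $x=\epsilon/y\in[\epsilon,1]$. The binomial theorem and \eqref{eq:size} give
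\[
\E[a^K;\,K\ge1]=y^b(1-x^b),\qquad \E[Wa^K]=\tfrac12\,qa\,y^{b-1}\bigl(1-(2x-1)^{b-1}\bigr).
\]
The first quantity is also at most $a$, so it suffices to show that $1-(2x-1)^{b-1}\ge2p(1-x^b)$.
If $x\ge\frac12$, this follows from $(2x-1)^{b-1}\le x^{2(b-1)}\le x^b$ and $2p\le1$.
If $x<\frac12$, then $2\epsilon-1\le2x-1<0$, so $(2x-1)^{b-1}\le\max\{0,(2\epsilon-1)^{b-1}\}=1-2p$. This proves \eqref{eq:binom}.

Third, let $\omega\sim\mathcal N(0,2I/r^2)$. Then
\[
\prob(K\ge1,\ \|v+S\|\le r)\le e\,\E\bigl[e^{-\|v+S\|^2/r^2};\,K\ge1\bigr]\le e\,\E_\omega\E\bigl[|\phi(\omega)|^K;\,K\ge1\bigr].
\]
Since $W$ vanishes for odd $K$, we have $\E_\omega\E[W|\phi(\omega)|^K]=\E[We^{-\|S\|^2/r^2}]$.
By the Cauchy--Schwarz inequality, \eqref{eq:binom} and \eqref{eq:gauss}, the probability above is at most $e\sqrt{J(r)/(pq)}$.
The event $Y>t$ implies $\|v+S\|\le C\gamma/t$, and $J(C\gamma/t)\le(1+8C)D/(\gamma t)$ for $0<t\le1$. Therefore
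\[
\E Y\le\epsilon^b+\int_0^1\prob(K\ge1,\ Y>t)\,dt\le\epsilon^b+2e\sqrt{\frac{(1+8C)D}{pq\,\gamma}}.
\]
Square this and add \eqref{eq:inV}. The lemma follows because $pq\le\frac12$ and $8e^2+\frac12<60$.
\end{proof}

\section{Proof for Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}
Define $\psi_R$ as $\psi$, with $u_R$ in place of $u$.
The identities in \eqref{eq:pair} and \eqref{eq:D} hold for $u_R$ and $\psi_R$ by the same argument, and $\|u_R\|\le1$.
For $v\ne0$, put $\mathbf e=v/\|v\|$, $\lambda=\max\{\|v\|,R\}$ and $v'=\lambda\mathbf e/4$. We show that for all $z$,
\begin{equation}\label{eq:compare}
\frac{\psi_R(z,v)}{\|v\|^2}\ge\frac1{108}\cdot\frac{\delta(z,v')}{\|v'\|^2}.
\end{equation}
Write $z_1=\ip z{\mathbf e}$ and $r^2=\|z\|^2-z_1^2$.

Suppose first that $\|z\|\le\lambda/2$. With $a_\pm=\max\{\|z\pm v\|,R\}\le3\lambda/2$,
\[
\psi_R(z,v)=\frac{\|v\|}2\Bigl(\frac{\|v\|+z_1}{a_+}+\frac{\|v\|-z_1}{a_-}\Bigr).
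\]
If $|z_1|\le\|v\|$, this is at least $2\|v\|^2/(3\lambda)$.
Otherwise $\|v\|<\lambda/2$, so $\lambda=R=a_\pm$ and it equals $\|v\|^2/\lambda$.
Since $\delta(z,v')/\|v'\|^2\le1/\|v'\|=4/\lambda$, inequality \eqref{eq:compare} follows.

Now suppose that $\|z\|>\lambda/2$.
The Lipschitz function $t\mapsto\ip{\mathbf e}{u_R(z+t\mathbf e)}$ has derivative $1/R$ where $\|z+t\mathbf e\|<R$, and $r^2/\|z+t\mathbf e\|^3$ where $\|z+t\mathbf e\|>R$.
For $|t|\le\|v\|$ both are at least $r^2/(27\|z\|^3)$.
Integration gives $\psi_R(z,v)\ge\|v\|^2r^2/(27\|z\|^3)$.
For $|t|\le\|v'\|<\|z\|/2$, the second derivative of $t\mapsto\|z+t\mathbf e\|$ is at most $8r^2/\|z\|^3$.
So $\delta(z,v')\le4\|v'\|^2r^2/\|z\|^3$, and \eqref{eq:compare} follows again.

In particular $\psi_R\ge0$. For even $K\ge2$, apply Lemma~\ref{lem:key} to $v'$. Since $\|v'\|\le\gamma+R$,
\[
\E[\psi_R(Z,v)\mid K,M]\ge\frac{\|v\|^2}{108\,(\gamma+4(s+R)+4\|M\|)}.
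\]
This gives \eqref{eq:W} with an extra factor $1/108$ and with $s+R$ in place of $s$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
\end{proof}

\section{Proof for Proposition~\ref{prop:adaptive}}\label{app:adaptive}

\begin{proof}
Let $\operatorname{clip}_R$ be the projection onto the ball of radius $R$ about the origin.
The update direction is $G=\frac1n\sum_j\operatorname{clip}_{R_j}(\hat g_j)$, where $R_j=\min_{i\ne j}\|\hat g_i\|$, and $R_1=\infty$ if $n=1$.
By symmetry we may write $\hat g_j=v_j+M_j+\zeta_jS_j$ with independent uniform signs $\zeta_j$.
Condition on everything except the signs.

The radius $R_j$ does not depend on $\zeta_j$. As in \eqref{eq:pair}, the average of $\ip g{\operatorname{clip}_{R_j}(\hat g_j)}$ over $\zeta_j$ is
\[
\tfrac12\ip g{\operatorname{clip}_{R_j}(Z_j+v_j)-\operatorname{clip}_{R_j}(Z_j-v_j)},\qquad Z_j=S_j+M_j.
\]
This is nonnegative, because projections onto convex sets are monotone.

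Let $a_j$ be the larger of the two possible values of $\|\hat g_j\|$, and let $j^*$ minimize $a_j$.
With probability at least $2^{1-n}$, every $i\ne j^*$ has $\|\hat g_i\|=a_i$.
Then micro-batch $j^*$ is unclipped for both of its signs, and its average equals $K_{j^*}\gamma^2/b$. Hence
\[
\E\ip gG\ge\frac{2^{1-n}\gamma^2}{B}\,\E\min_jK_j\ge\theta\gamma^2.
\]
Also $\E\|G\|^2\le\E\|\hat g_1\|^2\le(1+C^2)\gamma^2+\sigma^2/b$.
By smoothness and the bound on $\eta$, the expected change of the loss in one step is at most $-\frac12\eta\theta\gamma^2+L\eta^2\sigma^2/(2b)$.
Summing over $t<T$ proves the claim.
\end{proof}

\end{document}
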